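\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\vv}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The Price of Approximate Multipliers in Unsynchronised, Non-Separable Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much accuracy is permanently lost when a smooth, non-separable convex Lagrangian with linear constraints is minimised block by block using approximate multipliers. Suppose there are $p$ blocks, the exact multiplier is fixed, and the update order need only visit each block infinitely often. Then a small multiplier error $\theta$ causes a worst-case limiting gap of order $\theta^{2^{1-p}}$. The lower bound holds for every deterministic method that converges on a single block when left to run, and exact block minimisation attains it. For the constant-step, discrete-action updates of Valls and Leith, a similar loss occurs even with exact multipliers. If every block is updated within $N$ steps, the worst-case gap is of order $\min\{N\beta,\beta^{2^{1-p}}\}$ for fixed $p\ge2$, small step size $\beta$ and large $N$. The worst-case objectives depend on $\theta$, or on $\beta$ and $N$.
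\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{his} paper asks how far the descent method in a convex optimisation can be decoupled from the multipliers that it uses. Valls and Leith \cite{vl} observed that if the iterates nearly minimise the Lagrangian, then an error in the multipliers adds only a proportional error to the objective. Scaled queue occupancies, possibly out of date, can therefore serve as multipliers. They also showed that near-minimisation can be achieved by updating one block of variables at a time, using discrete actions.

Their result on block updates has two hypotheses: the Lagrangian is separable across blocks, and every block is updated within a bounded number of steps. They remark that some separability appears to be indispensable. We find that, for a fixed exact multiplier, either hypothesis alone keeps the loss linear in the multiplier error. With neither, the loss still vanishes with the error, but each additional block can replace it by its square root.

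Our contributions, for smooth convex objectives, linear constraints and $p\ge2$ blocks, are the following.
\begin{enumerate}
\item A lower bound for all descent methods. Take any deterministic method that minimises over a block when that block is updated repeatedly with the same multiplier. Multiplier errors of size $\theta$ and an unfavourable update order can force a limiting gap of order $\theta^{2^{1-p}}$, also for the averaged iterate (Theorem~\ref{th:all}).
\item A matching upper bound. For a fixed exact multiplier and small $\theta$, exact block minimisation achieves this order whenever each block is updated infinitely often (Theorem~\ref{th:fair}). The two bounds differ by a factor independent of $p$ and of the dimension.
\item The worst case for the discrete-action updates of \cite{vl} on a fixed objective. With exact multipliers, small step size $\beta$ and a large update window $N$, the limiting gap is of order $\min\{N\beta,\beta^{2^{1-p}}\}$ for each fixed $p$ (Theorems~\ref{th:fair}, \ref{th:window} and~\ref{th:discrete}). The lower bound needs only a quadratic objective and three actions per block.
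\end{enumerate}
These bounds concern the accuracy that is eventually reached, so running for longer does not help. Like the guarantees in \cite{vl}, they are uniform over objectives of a given curvature. The examples depend on $\theta$, or on $\beta$ and $N$.

\subsection{Related Work}
When all variables are updated together, the limiting gap of the Frank-Wolfe method is at most linear in a constant step size and in the gradient error \cite{fg}. Block versions were analysed for essentially cyclic orders in \cite{pat}, random orders in \cite{lj} and cyclic orders in \cite{bps}. Braun \emph{et al.} \cite{braun} obtain an $O(N/k)$ rate for short steps with exact gradients when each block is updated within $N$ steps. None of these results needs separability. Our Theorem~\ref{th:window} is a constant-step variant of them, and follows \cite{braun} in telescoping over the blocks still to be updated.

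Work on asynchronous methods, such as \cite{wang,sun,wu}, addresses stale iterates and proves convergence rates under conditions on the delays and the block selection. We know of no earlier determination of the limiting error in the setting considered here.

The closest idea is the \emph{price of uncertainty} of Balcan, Blum and Mansour \cite{bbm}. They show that small cost perturbations, combined with an adversarial order of best responses, can move various combinatorial potential games to much worse states. Theorems~\ref{th:fair} and~\ref{th:all} determine the size of this effect for smooth convex potentials. Handling arbitrary orders by induction on the number of operators involved goes back to Amemiya and Ando \cite{aa}, and our Lyapunov function is in that spirit.

\subsection{Notation}
Bold symbols are vectors or matrices. For a set $S\subseteq\{1,\dots,p\}$ of blocks, $\vv U_S$ keeps the coordinates in those blocks and sets the others to zero. We write $[x]^+=\max\{x,0\}$, and $[x]^{[0,1]}$ for the point of $[0,1]$ nearest to $x$. The averaged iterate is $\vv z_k^\diamond=k^{-1}\sum_{i=1}^k\vv z_i$.

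\section{Preliminaries}

\subsection{Bounded Curvature \& Approximate Multipliers}
Let $D=D_1\times\dots\times D_p\subset\R^n$ be a compact action set. Its convex hull $C$ is also a product, and has Euclidean diameter $\bar x$. Throughout, $F:\R^n\to\R$ is convex and differentiable, and
\begin{equation}\label{eq:curv}
F(\vv z+\vv d)\le F(\vv z)+\nabla F(\vv z)^\top\vv d+\mu_F\|\vv d\|_2^2
\end{equation}
for all $\vv z,\vv d\in\R^n$, where $\mu_F>0$. We say that $F$ has \emph{curvature at most $M$} if $\mu_F\bar x^2\le M$. Let $F^\star=\min_C F$.

For the problem of minimising $f$ over $C$ subject to $\vv A\vv z\preceq\vv b$, the function of interest is the Lagrangian
\[
F(\vv z)=L(\vv z,\vv\lambda)=f(\vv z)+\vv\lambda^\top(\vv A\vv z-\vv b)
\]
at the exact multiplier $\vv\lambda$. At step $k$ only an approximate multiplier $\vv\mu_k$ is available. Up to a constant, the method therefore sees
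\[
\tilde F_k(\vv z)=F(\vv z)+\vv\xi_k^\top\vv z,\qquad \vv\xi_k=\vv A^\top(\vv\mu_k-\vv\lambda).
\]

\begin{definition}[Error Level]
The multipliers have error level $\theta$ if $|\vv\xi_k^\top(\vv v-\vv w)|\le\theta$ for all $k$ and all $\vv v,\vv w\in C$.
\end{definition}

The condition $\|\vv\mu_k-\vv\lambda\|_\infty\le\alpha\sigma_0$ of \cite[Theorem 3]{vl}, in which $\alpha$ is the dual step size, gives an error level proportional to $\alpha\sigma_0$.

\subsection{Unsynchronised Updates}
At step $k$ a non-empty set $u_k$ of blocks is updated.

\begin{definition}[Schedules]
The schedule $\{u_k\}$ is \emph{fair} if every block is updated infinitely often. It has \emph{window $N$} if every block is updated in every $N$ consecutive steps.
\end{definition}

All of our lower bounds use one block per step. Let $C_S(\vv z)$ be the set of points of $C$ that agree with $\vv z$ outside the blocks in $S$. \emph{Exact block minimisation} is
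\begin{equation}\label{eq:em}
\vv z_{k+1}\in\arg\min_{\vv w\in C_{u_k}(\vv z_k)}\tilde F_k(\vv w).
\end{equation}
The two \emph{discrete-action updates} of \cite{vl} take the form
\begin{equation}\label{eq:avg}
\vv z_{k+1}=\vv z_k+\beta\vv U_{u_k}(\vv x_k-\vv z_k),\qquad 0<\beta<1,
\end{equation}
with the action chosen by the Frank-Wolfe rule or by direct search, respectively:
\begin{align}
\vv x_k&\in\arg\min_{\vv x\in D}\nabla\tilde F_k(\vv z_k)^\top\vv U_{u_k}\vv x,\label{eq:fw}\\
\vv x_k&\in\arg\min_{\vv x\in D}\tilde F_k\big(\vv z_k+\beta\vv U_{u_k}(\vv x-\vv z_k)\big).\label{eq:ds}
\end{align}
Ties are broken by any deterministic rule. Both choices satisfy
\begin{equation}\label{eq:lmo}
\nabla F(\vv z_k)^\top\vv U_{u_k}(\vv x_k-\vv w)\le\theta+M\beta\quad\forall\vv w\in C.
\end{equation}
Indeed, the objective in (\ref{eq:ds}) exceeds its linearisation at $\vv z_k$ by between $0$ and $M\beta^2$. Its minimiser thus solves (\ref{eq:fw}) to within $M\beta$, and replacing $\tilde F_k$ by $F$ costs at most $\theta$.

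\subsection{Partial Minimisation}
Let $\phi_S(\vv z)=\min_{C_S(\vv z)}F$. Then $\phi_\emptyset=F$ and $\phi_{\{1,\dots,p\}}=F^\star$, and updating blocks in $S$ leaves $\phi_S$ unchanged. The next lemma is the source of the square roots in our upper bound.

\begin{lemma}[Partial Minima]\label{lem:partial}
Let $\vv z\in C$, and let $S$ and $R$ be disjoint sets of blocks. Let $\hat{\vv z}$ attain $\phi_S(\vv z)$, let $\vv y$ attain $\phi_{S\cup R}(\vv z)$, and put $e=F(\vv z)-\phi_S(\vv z)$. Then, for all $\vv v,\vv w\in C$,
\begin{align}
|(\nabla F(\vv z)-\nabla F(\hat{\vv z}))^\top(\vv v-\vv w)|&\le2\sqrt{Me},\label{eq:pa}\\
\nabla F(\hat{\vv z})^\top\vv U_R(\vv y-\vv z)&\le\phi_{S\cup R}(\vv z)-\phi_S(\vv z).\label{eq:pb}
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $H\ge0$ be $F$ minus its tangent plane at $\hat{\vv z}$. Optimality of $\hat{\vv z}$ gives $H(\vv z)\le e$. As is standard, applying (\ref{eq:curv}) to $H$ with $\vv d=-\nabla H(\vv z)/(2\mu_F)$ gives $\|\nabla H(\vv z)\|_2^2\le4\mu_Fe$. This proves (\ref{eq:pa}).

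By convexity, $F(\vv y)-F(\hat{\vv z})\ge\nabla F(\hat{\vv z})^\top(\vv y-\hat{\vv z})$. The blocks in $S$ contribute a non-negative amount to the right-hand side, again by optimality of $\hat{\vv z}$. This proves (\ref{eq:pb}).
\end{IEEEproof}

\section{Descent Without Separability}

We first show that a ball around the minimum is reached with neither separability nor a bounded window.

\begin{theorem}[Fair Schedules]\label{th:fair}
Let $F$ be fixed with curvature at most $M$, let the multipliers have error level $\theta$, and let the schedule be fair. Put $\rho=\theta/M$ for exact block minimisation, and $\rho=\theta/M+\beta$ for either discrete-action update. If $0<\rho^{2^{1-p}}\le1/4$, then for all sufficiently large $k$
\[
F(\vv z_k)-F^\star\le16M\rho^{2^{1-p}}.
\]
\end{theorem}
\begin{IEEEproof}
Given in the appendix.
\end{IEEEproof}

The difficulty is that $F$ need not decrease, and a frequently updated block may make arbitrarily many uphill moves while another block waits. The proof shows that a suitably shifted maximum of all $2^p$ partial minima $\phi_S$ nevertheless never increases.

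A bounded window restores linear dependence for the discrete-action updates. It also allows the exact multiplier to move.

\begin{theorem}[Bounded Window]\label{th:window}
Let $F_1,F_2,\dots$ have curvature at most $M$, with $|F_{k+1}-F_k|\le\delta$ on $C$. Apply either discrete-action update, with $F_k$ in place of $F$ at step $k$, error level $\theta$ and window $N$. Then $E_k=F_k(\vv z_k)-\min_CF_k$ satisfies
\[
E_{k+N}\le(1-\beta)E_k+N(\beta\theta+2M\beta^2+2\delta).
\]
In particular, $\limsup_kE_k\le N(\theta+2M\beta+2\delta/\beta)$.
\end{theorem}
\begin{IEEEproof}
Given in the appendix.
\end{IEEEproof}

Theorem~\ref{th:window} supplies the descent condition of \cite[Theorem 3]{vl}, for large $k$, without separability. Conversely, if $F$ is fixed and separable then no window is needed. Applying Theorem~\ref{th:window} to each block on its own clock, with $N=1$, and summing gives a limiting gap of at most $p\theta+2M\beta$ under every fair schedule.

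\section{A Lower Bound for Every Descent Method}

It is natural to hope that a better descent method would improve the exponent in Theorem~\ref{th:fair}. We rule this out for the following class.

\begin{definition}[Block Descent Method]\label{def:method}
A block descent method is a deterministic rule that changes only the scheduled blocks, keeps $\vv z_k\in C$, and has the following property. Suppose that, after an arbitrary finite history, the same block is scheduled with the same multiplier $\vv\mu$ at every later step. Then $\liminf_kL(\vv z_k,\vv\mu)$ equals the minimum of $L(\cdot,\vv\mu)$ over that block.
\end{definition}

The rule may have unlimited memory and computing power, and need not be monotone. Examples include exact block minimisation, projected gradient with step $1/(2\mu_F)$, and Frank-Wolfe with line search or with step $2/(k+2)$.

\begin{theorem}[Every Descent Method]\label{th:all}
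Let $p\ge2$ and $0<\theta\le M$. There are a box $C\subset\R^{3p-2}$ with $p$ blocks, a convex piecewise quadratic $f$ of curvature at most $M$, and one linear constraint that holds strictly throughout $C$, with the following property. For every block descent method and every initial point, some fair schedule and multipliers $\mu_k\in\{0,\theta\}$ of error level $\theta$ give
\begin{equation}\label{eq:all}
\limsup_{k\to\infty}f(\vv z_k)-f^\star\ge\frac{M}{25000}\Big(\frac\theta M\Big)^{2^{1-p}},
\end{equation}
where $f^\star=\min_Cf$. The same bound holds for $\vv z_k^\diamond$.

For exact block minimisation, the schedule and multipliers can be taken periodic, and $\limsup$ can be replaced by $\liminf$. When $p=2$, this schedule simply alternates between the two blocks.
\end{theorem}
\begin{IEEEproof}
Given in the appendix.
\end{IEEEproof}

The constraint is inactive, so the exact multiplier is $0$ and $F=f$. Theorems~\ref{th:fair} and~\ref{th:all} therefore match. To guarantee a small gap $\epsilon M$, the error level must be at most $M(c\epsilon)^{2^{p-1}}$ for an absolute constant $c$, and this suffices with a smaller $c$. With five blocks, for example, $\theta/M$ must be of order $\epsilon^{16}$.

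The construction is a chain of rectifiers. Suppose a variable can be driven back and forth against a force of size $s$. It can then carry a quadratic coupling of amplitude $\sqrt s$ to the next block, since the reaction of that coupling is only of order $s$. The next block converts this oscillation into steady motion against a force of order $\sqrt s$.

\subsection{Some Examples}

\subsubsection{Alternating Updates}
Take two blocks, updated in turn. Exact minimisation has a worst-case gap of order $\sqrt{M\theta}$. By Theorem~\ref{th:window}, the discrete-action updates with $\beta\le\theta/M$ have a gap of at most $6\theta$. So even under the simplest schedule, solving each block problem more accurately can make the method more sensitive to the multipliers.

\subsubsection{Dead Zones}
The convergence requirement in Definition~\ref{def:method} cannot be dropped. Suppose $\theta$ is known, and take the step (\ref{eq:avg})--(\ref{eq:fw}) only when
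\[
\nabla\tilde F_k(\vv z_k)^\top\vv U_{u_k}(\vv z_k-\vv x_k)>2(\theta+M\beta).
\]
Each step taken lowers $F$ by at least $\beta(\theta+M\beta)$, so the iterate eventually stops at some $\vv z$. Under a fair schedule, $\nabla F(\vv z)^\top\vv U_{\{j\}}(\vv z-\vv w)\le3(\theta+M\beta)$ for every block $j$ and every $\vv w\in C$. The gap is then at most $3p(\theta+M\beta)$. A method can thus escape (\ref{eq:all}), but only by declining to converge on the block problems that it is given.

\section{Discrete Actions With Exact Multipliers}

The discrete-action updates have a constant step and, in general, no action that leaves $\vv z_k$ unchanged. They fall outside Definition~\ref{def:method}. However, their forced moves can play the part of the multiplier error.

\begin{theorem}[Discrete Actions]\label{th:discrete}
Let $\Lambda=4\cdot10^5$, $p\ge2$, $0<\beta\le10^{-14}$, $N\ge\Lambda^p$ and $M>0$. For either discrete-action update with $\theta=0$, there are a convex quadratic $F$ on $\R^{2p}$ of curvature at most $M$, three actions per block, an initial point, and a schedule with window $N$, such that
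\[
\liminf_{k\to\infty}F(\vv z_k)-F^\star\ge\frac{M}{8000}\min\big\{\Lambda^{-p}N\beta,\ \beta^{2^{1-p}}\big\}.
\]
The same bound holds for $\vv z_k^\diamond$.
\end{theorem}
\begin{IEEEproof}
Given in the appendix.
\end{IEEEproof}

We have not optimised the constants. For fixed $p\ge2$, small $\beta$ and large $N$, Theorems~\ref{th:fair}, \ref{th:window} and~\ref{th:discrete} show that the worst-case limiting gap on a fixed objective is
\[
\Theta\big(M\min\{N\beta,\ \beta^{2^{1-p}}\}\big).
\]
For comparison, \cite[Theorems 1 and 2]{vl} give a gap of order $pNM\beta$ for separable objectives. For a fixed objective, the factor $N$ there is unnecessary. It becomes necessary once separability is removed, and remains so until the gap saturates at order $M\beta^{2^{1-p}}$.

\section{Conclusions}
For non-separable problems with arbitrary update orders, the loss due to approximate multipliers is governed by the exponent $2^{1-p}$, and no method that converges on individual blocks can improve it. Constant-step discrete actions produce the same exponent even when the multipliers are exact. Separability, a bounded window with small steps, or a dead zone each restores a linear loss. We leave open the exponent when every block is a single coordinate, and whether the factor $\Lambda^{-p}$ in Theorem~\ref{th:discrete} can be replaced by an absolute constant.

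\section*{Appendix: Proofs}

\subsection{Descent}

\subsection*{Proof of Theorem \ref{th:fair}}
Scale the objective and $\theta$ so that $M=1$. Put $r_0=0$ and $r_j=16\rho^{2^{1-j}}$ for $1\le j\le p$. For $1\le j<p$, write $\omega=\rho^{2^{-j}}$, so that $\sqrt\rho\le\omega\le1/4$. Then
\begin{equation}\label{eq:r}
r_{j+1}-r_j-2\sqrt{r_j}=8\omega-16\omega^2\ge4\sqrt\rho\ge16\rho.
\end{equation}
For $j=0$ the left-hand side equals $16\rho$. Define
\[
W_S(\vv z)=\phi_S(\vv z)+r_{|S|},\qquad V(\vv z)=\max_SW_S(\vv z).
\]
Note that $V\ge W_\emptyset=F$.

Consider a step from $\vv z$ to $\vv z'$ that updates the blocks in $u$. If $u\subseteq S$ then $W_S(\vv z')=W_S(\vv z)$. We claim that
\begin{equation}\label{eq:claim}
W_S(\vv z')\le V(\vv z)-\gamma\quad\text{whenever }u\not\subseteq S,
\end{equation}
where $\gamma=\rho$ for exact minimisation and $\gamma=\beta\rho$ otherwise. For such an $S$, write $j=|S|$ and $R=u\setminus S$.

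\emph{Case (i): exact minimisation.} Optimality of $\vv z'$ gives $\nabla F(\vv z')^\top\vv U_R(\vv y-\vv z')\ge-\theta$ for all $\vv y\in C$. Lemma~\ref{lem:partial}, applied at $\vv z'$, then gives
\[
\phi_S(\vv z')-\phi_{S\cup u}(\vv z')\le\rho+2\sqrt e,\quad e=F(\vv z')-\phi_S(\vv z').
\]
Suppose that $W_S(\vv z')>V(\vv z')-\rho$. Since $V\ge F$, we have $e\le r_j+\rho$. Also $e=0$ if $j=0$. In either case,
\[
W_{S\cup u}(\vv z')-W_S(\vv z')\ge r_{j+1}-r_j-\rho-2\sqrt e\ge\rho,
\]
using (\ref{eq:r}) when $j\ge1$. This gives $W_{S\cup u}(\vv z')>V(\vv z')$, which is impossible.

Hence $W_S(\vv z')\le V(\vv z')-\rho$ whenever $u\not\subseteq S$. The maximum defining $V(\vv z')$ is therefore attained by a set containing $u$. So $V(\vv z')\le V(\vv z)$, and (\ref{eq:claim}) follows.

\emph{Case (ii): discrete actions.} Let $\vv x$ be the chosen action. Take $\hat{\vv z}$, $\vv y$ and $e$ as in Lemma~\ref{lem:partial}, applied at $\vv z$, and let $\Gamma=\phi_S(\vv z)-\phi_{S\cup u}(\vv z)$. Use (\ref{eq:lmo}) with $\vv w=\vv x+\vv U_R(\vv y-\vv x)$, followed by (\ref{eq:pa}), to obtain
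\[
\nabla F(\hat{\vv z})^\top\vv U_R(\vv x-\vv y)\le\rho+2\sqrt e.
\]
The point $\hat{\vv z}+\beta\vv U_R(\vv x-\vv z)$ lies in $C_S(\vv z')$. By (\ref{eq:curv}), (\ref{eq:pb}) and $\beta\le\rho$,
\[
\phi_S(\vv z')\le\phi_S(\vv z)-\beta(\Gamma-2\rho-2\sqrt e).
\]
Let $\Delta=V(\vv z)-W_S(\vv z)\ge0$. Comparing $V$ with $W_\emptyset$ and with $W_{S\cup u}$ gives $e\le\Delta+r_j$ and $\Gamma\ge r_{j+1}-r_j-\Delta$. Consequently
\begin{align*}
V(\vv z)-W_S(\vv z')&\ge(1-\beta)\Delta-2\beta\sqrt\Delta+14\beta\rho\\
&\ge-2\beta^2+14\beta\rho\ge\beta\rho,
\end{align*}
where we used $\beta\le1/2$ and $2\beta\sqrt\Delta\le\Delta/2+2\beta^2$. This proves (\ref{eq:claim}).

It follows that $V$ never increases. Now take an interval in which every block is updated, and let $V_0$ be the value of $V$ at its start. For each proper subset $S$, apply (\ref{eq:claim}) at the last step of the interval with $u_k\not\subseteq S$. This shows that $W_S\le V_0-\gamma$ at the end of the interval, where therefore
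\[
V\le\max\{V_0-\gamma,\ F^\star+r_p\}.
\]
A fair schedule contains infinitely many disjoint intervals of this kind. So eventually $F(\vv z_k)\le V(\vv z_k)\le F^\star+r_p$. \hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{th:window}}
Fix $k$ and let $\vv y$ minimise $F_k$ over $C$. For $k\le i\le k+N$, let $S_i$ be the set of blocks not updated at steps $k,\dots,i-1$. Put
\[
\vv w_i=\vv z_i+\vv U_{S_i}(\vv y-\vv z_i),\qquad\tilde{\vv z}_i=(1-\beta)\vv z_i+\beta\vv w_i.
\]
Both points lie in $C$. Since $S_{i+1}=S_i\setminus u_i$,
\begin{align*}
\tilde{\vv z}_{i+1}-\vv z_i&=\beta\vv U_{u_i}(\vv x_i-\vv z_i)+\beta\vv U_{S_i\setminus u_i}(\vv y-\vv z_i),\\
\tilde{\vv z}_{i+1}-\tilde{\vv z}_i&=\beta\vv U_{u_i}(\vv x_i-\vv w_i).
\end{align*}
The first difference has norm at most $\beta\bar x$. By (\ref{eq:curv}), then (\ref{eq:lmo}) and convexity,
\begin{align*}
F_i(\tilde{\vv z}_{i+1})&\le F_i(\vv z_i)+\nabla F_i(\vv z_i)^\top(\tilde{\vv z}_{i+1}-\vv z_i)+M\beta^2\\
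&\le F_i(\tilde{\vv z}_i)+\beta\theta+2M\beta^2.
\end{align*}
Replacing $F_i$ by $F_{i+1}$ on the left costs at most $\delta$. Sum over the window, noting that $\tilde{\vv z}_k=(1-\beta)\vv z_k+\beta\vv y$ and $\tilde{\vv z}_{k+N}=\vv z_{k+N}$. Convexity of $F_k$ and the bound $\min_CF_{k+N}\ge F_k(\vv y)-N\delta$ give the recursion for $E_k$. \hfill$\blacksquare$

\subsection{Approximate Multipliers: Proof of Theorem \ref{th:all}}

\emph{The instance.} By scaling we may take $M=48$. Put
\[
\nu_j=2^{j-p},\qquad\eta_j=\tfrac1{48}(\theta/M)^{2^{1-j}}.
\]
The variables are $y_1,\dots,y_p\in[0,1]$, together with $v_j\in[0,1]$ and $w_j\in[0,2]$ for $2\le j\le p$. Block $j$ consists of those of $y_j,v_j,w_{j+1}$ that exist. For $j\ge2$ define
\begin{align*}
q_j&=y_j-w_j,\qquad d_j=\eta_j(y_{j-1}-v_j),\\
h_j&=\tfrac12\big(q_j^2+([q_j+d_j]^+)^2+d_j^2\big)+\tfrac18\eta_jy_j,
\end{align*}
and let
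\[
f=-\frac\theta2y_1+\sum_{j=2}^p\nu_jh_j.
\]
The constraint is $y_1\le2$. A multiplier $\mu\in\{0,\theta\}$ adds $\mu y_1$ to the objective, up to a constant, so the error level is $\theta$.

The function $f$ is convex and differentiable. Under a displacement with components $\dot y_j,\dot v_j,\dot w_j$, the term $h_j$ exceeds its linearisation by at most
\[
\tfrac32(\dot q_j^2+\dot d_j^2)\le3(\dot y_j^2+\dot w_j^2)+3\eta_j^2(\dot y_{j-1}^2+\dot v_j^2).
\]
Take as Euclidean coordinates the variables with index $j$ multiplied by $\sqrt{\nu_j}$. Then (\ref{eq:curv}) holds with $\mu_F=4$, and $\bar x^2\le6\sum_j\nu_j\le12$. So the curvature is at most $48$.

Setting $y_p=w_p=0$ and $v_p=y_{p-1}$ makes $h_p$ zero and changes no other term. Hence, throughout $C$,
\begin{equation}\label{eq:gap}
f-f^\star\ge\frac{\eta_p}8y_p=\frac{M}{18432}\Big(\frac\theta M\Big)^{2^{1-p}}y_p.
\end{equation}

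\emph{The block minimisers.} Consider exact minimisation over block $j$. If $j<p$, minimising first over $w_{j+1}$ gives
\begin{equation}\label{eq:w}
w_{j+1}=y_{j+1}+\tfrac12[d_{j+1}]^+\in[0,2].
\end{equation}
The part of $\nu_{j+1}h_{j+1}$ that depends on $y_j$ is then
\[
\tfrac12\nu_{j+1}\big(d_{j+1}^2+\tfrac12([d_{j+1}]^+)^2\big).
\]
Since $|d_{j+1}|\le\eta_{j+1}$, its derivative in $y_j$ has magnitude at most
\begin{equation}\label{eq:react}
\tfrac32\nu_{j+1}\eta_{j+1}^2=\tfrac1{16}\nu_j\eta_j.
\end{equation}
For $j=1$ this is less than $\theta/2$. Minimising block $1$ therefore sets $y_1=1$ when $\mu=0$, and $y_1=0$ when $\mu=\theta$.

For $j\ge2$, (\ref{eq:react}) shows that it remains to minimise
\[
\tfrac12\big(q_j^2+([q_j+d_j]^+)^2+d_j^2\big)+\psi(y_j),
\]
where $\psi$ is convex and $\eta_j/16\le\psi'\le3\eta_j/16$ on $[0,1]$. If the middle square is omitted, the minimiser is
\begin{equation}\label{eq:y}
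v_j=y_{j-1},\qquad y_j=[w_j-\sigma\eta_j]^{[0,1]}
\end{equation}
for some $\sigma\in[1/16,3/16]$. At this point $d_j=0$, and $q_j\le0$ because $w_j\ge0$. The omitted square vanishes there, so (\ref{eq:y}) is the true minimiser.

\emph{The schedule.} We define finite sequences of block minimisations. Let $\mathsf{Down}_1$ and $\mathsf{Up}_1$ be single minimisations of block $1$, with $\mu=\theta$ and $\mu=0$ respectively. For $j\ge2$, let $\langle j\rangle$ be a minimisation of block $j$ with $\mu=0$, and let $m_j=\lceil16/\eta_j\rceil$. Reading from left to right, put
\begin{align*}
\mathsf{Down}_j&=\big(\mathsf{Down}_{j-1}\,\langle j\rangle\big)^{m_j},\\
\mathsf{Up}_j&=\big(\mathsf{Down}_{j-1}\,\langle j\rangle\,\mathsf{Up}_{j-1}\,\langle j\rangle\big)^{m_j}.
\end{align*}
Both sequences use exactly the blocks $1,\dots,j$, and end with block $j$. We claim that from any starting point $\mathsf{Down}_j$ ends with $y_j=0$, and $\mathsf{Up}_j$ ends with $y_j=1$.

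This has been shown for $j=1$. Assume it for $j-1$. A sequence of level $j-1$ leaves $y_j$ and $v_j$ unchanged. By (\ref{eq:w}), it ends with $w_j=y_j+[d_j]^+/2$.

After $\mathsf{Down}_{j-1}$ we have $d_j\le0$, so $w_j=y_j$. By (\ref{eq:y}), the following $\langle j\rangle$ sets $v_j=0$ and replaces $y_j$ by $[y_j-\sigma\eta_j]^+$. Since $\sigma\ge1/16$, this proves the claim for $\mathsf{Down}_j$.

If $\mathsf{Up}_{j-1}$ comes next, it ends with $d_j=\eta_j$ and $w_j=y_j+\eta_j/2$. Since $\sigma\le3/16$, each repetition in $\mathsf{Up}_j$ replaces $y_j$ by at least
\[
\min\{1,\ y_j+\tfrac12\eta_j-\tfrac38\eta_j\}=\min\{1,\ y_j+\tfrac18\eta_j\}.
\]
This proves the claim for $\mathsf{Up}_j$.

For exact block minimisation, repeat $\mathsf{Up}_p$ forever. After its first completion, $y_p\ge1-3\eta_p/16>0.99$ at every step. The assertions for this method follow from (\ref{eq:gap}).

\emph{General methods.} The objective is strongly convex in each block, uniformly in the other blocks. Each block minimiser is therefore unique, and depends continuously on the current point of the compact set $C$. Moreover, a point within $\zeta$ of the block minimum in value is within $O(\sqrt\zeta)$ of the block minimiser.

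Since $\mathsf{Up}_p$ is finite, uniform continuity gives a $\zeta>0$ with the following property. If every minimisation in $\mathsf{Up}_p$ is performed to accuracy $\zeta$, then the sequence ends with $y_p\ge0.9$ from any starting point.

Given a block descent method, carry out each of these minimisations by scheduling the same block and multiplier, at least once, until accuracy $\zeta$ is reached. By Definition~\ref{def:method} this takes finitely many steps. After completing $\mathsf{Up}_p$, schedule block $1$, which leaves $y_p$ unchanged, until the average of $y_p$ over all steps so far is at least $0.8$. Then start again.

This schedule is fair, and both $y_p$ and its average are at least $0.8$ infinitely often. As $0.8/18432>1/25000$, (\ref{eq:gap}) completes the proof. \hfill$\blacksquare$

\subsection{Discrete Actions: Proof of Theorem \ref{th:discrete}}

\emph{The instance.} By scaling we may take $M=8$. Block $j$ has coordinates $(a_j,y_j)$ and actions $(0,0)$, $(1,1)$ and $(-1,1)$, which we call $0$, $+$ and $-$. Its feasible set is the triangle $|a_j|\le y_j\le1$. Choose $t\in[\beta,1]$ so that
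\[
P:=t^{2^{1-p}-1}=\min\{\Lambda^{-p}N,\ \beta^{2^{1-p}-1}\}.
\]
This is possible because $N\ge\Lambda^p$. Let $\nu_j=2^{j-p}$ and
\[
G_j=\frac{\nu_j\beta}{200}\,t^{2^{1-j}-1},\quad\eta_1=\beta,\quad\eta_j=\frac{t^{2^{1-j}}}{200}\ \ (j\ge2).
\]
Then $G_{j+1}\eta_{j+1}=G_j/100$ and $G_j/\eta_j\le\nu_j$. For $j\ge2$ we also have $5\cdot10^4\beta\le\eta_j\le1/200$. Define
\[
e_1=\frac{a_1}\beta-0.27,\qquad e_j=\frac{a_j}{\eta_j}-y_{j-1}+\frac12\ \ (j\ge2),
\]
and
\[
F=\sum_{j=1}^pG_j\big(\tfrac12\eta_je_j^2+s_jy_j\big).
\]
Here every $s_j=1/4$, except that $s_1=-1/4$ for direct search. The initial point is the origin.

The quadratic part of $F$ is at most $\sum_j\nu_j(a_j^2+y_j^2)$. Multiplying the coordinates of block $j$ by $\sqrt{\nu_j}$ changes neither update, and gives $\mu_F=1$ and $\bar x^2\le8$.

\begin{lemma}[Thresholds]\label{lem:thr}
Under any schedule of single blocks, at every step
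\begin{equation}\label{eq:inv}
-0.491\le a_1/\beta\le1.03,\qquad|a_j|\le0.3\eta_j\ \ (j\ge2).
\end{equation}
An update of block $j$ selects $+$ if $e_j\le-0.26$, and can select $+$ only if $e_j<-0.24$. It selects $-$ if $e_j\ge0.26$, and can select $-$ only if $e_j>0.24$.
\end{lemma}
\begin{IEEEproof}
Suppose (\ref{eq:inv}) holds, as it does initially. Then $|e_j|\le0.8$ for $j\ge2$. In (\ref{eq:fw}), the cost of action $\pm$ minus that of action $0$, divided by $G_j$, is
\[
\pm e_j+s_j-e_{j+1}/100,
\]
where $e_{p+1}=0$. In (\ref{eq:ds}), after dividing also by $\beta$, there is the additional term
\[
\frac{\beta}{2\eta_j}(1\mp2a_j)+\frac\beta{200}(1-2y_j),
\]
whose last part is absent for $j=p$. This term is within $10^{-3}$ of $0$ for $j\ge2$, and of $1/2$ for $j=1$. For both rules the difference is thus within $0.009$ of $\pm e_j+1/4$, which gives the thresholds.

It remains to check that (\ref{eq:inv}) is preserved. For $j\ge2$, action $+$ requires $a_j<0.26\eta_j$ and increases $a_j$ by at most $2\beta$. Action $-$ is symmetric, and action $0$ shrinks $|a_j|$.

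For $j=1$, write $A=a_1/\beta$. Its next value is $A'=(1-\beta)A+x$, where $x\in\{0,\pm1\}$ is the action. The possibilities are
\begin{equation}\label{eq:table}
\begin{array}{lll}
+:&A\in[-0.491,0.03),&A'\in[0.509,1.03],\\
0:&A\in(0.01,0.53),&A'\in[0,0.53],\\
-:&A\in(0.51,1.03],&A'\in[-0.491,0.03].
\end{array}
\end{equation}
In each case (\ref{eq:inv}) continues to hold.
\end{IEEEproof}

The first block oscillates without any help from the schedule.

\begin{lemma}[Oscillation]\label{lem:osc}
From any reachable state, and however the other blocks are updated, each of $y_1\le0.1$ and $y_1\ge0.9$ occurs within $210/\beta$ updates of block $1$.
\end{lemma}
\begin{IEEEproof}
Let $A_i$ be the value of $A$ after $i$ further updates of block $1$. Then
\[
A_i\equiv A_0-\beta\sum_{l<i}A_l\pmod1.
\]
By (\ref{eq:table}), $A_l+A_{l+1}\ge0.01$. So within $201/\beta$ updates, $A$ modulo $1$ makes a full turn, in steps of size at most $2\beta$. It therefore visits both of the arcs $[0.49,0.5]$ and $[0.99,1]$. Let $m\le3/\beta$ be the least integer with $(1-\beta)^m\le0.1$.

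On the first arc, (\ref{eq:inv}) forces $A\in[0.49,0.5]$. For $i<m$ we have $(1-\beta)^iA\in(0.049,0.5]$. The next $m$ actions are therefore $0$, after which $y_1\le0.1$.

On the second arc, either $A\in[0.99,1]$, or $A\in[-0.01,0]$ and one update brings $A$ into $[0.99,1]$. Whenever $A\in[0.53,1]$, the next two actions are $-$ and $+$. Together they multiply $A-A^*$ by $(1-\beta)^2$, where $A^*=1/(2-\beta)$. After $i$ such pairs with $2i<m$, we still have $1\ge A\ge A^*+0.048>0.53$. So the next $m$ actions are all non-zero, after which $y_1\ge0.9$.
\end{IEEEproof}

\emph{The schedule.} Reserve the steps $k\equiv2j\pmod N$ for block $j$, and call all other steps \emph{free}. The window is then $N$, however the free steps are assigned. No two reserved steps are adjacent, since $N\ge2p$. Put $T_1=2000/\beta$ and $T_j=2000T_{j-1}/\eta_j$. For every $j\le p$,
\begin{equation}\label{eq:N}
20\beta T_j\le20\beta T_p=\Lambda^pP/10\le N.
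\end{equation}

\begin{lemma}[Steering]\label{lem:steer}
Let $\tau\in[0.1,0.9]$. From any reachable state, at any time, the free steps can be assigned to blocks $1,\dots,j$ so that $|y_j-\tau|\le\beta$ within $T_j$ steps.
\end{lemma}
\begin{IEEEproof}
An update changes $y_j$ by at most $\beta$, so it suffices to reach both $y_j\le0.1$ and $y_j\ge0.9$. For $j=1$, give every free step to block $1$ and use Lemma~\ref{lem:osc}.

Let $j\ge2$, and put $B=\lceil\eta_j/(100\beta)\rceil$. Then $500\le B\le\eta_j/(99\beta)$. A \emph{cycle} first steers $y_{j-1}$ to a target $\tau'$, using the induction hypothesis. It then gives the next $B$ free steps to block $j$. Let $a\in[-0.3,0.3]$ be the value of $a_j/\eta_j$ when the cycle begins. A \emph{down cycle} uses $\tau'=1/2+a$. An \emph{up cycle} uses $\tau'=0.9$ if $a\le0$, and $\tau'=0.1$ otherwise.

A cycle lasts at most $T_{j-1}+2B\le2T_{j-1}$ steps. By (\ref{eq:N}), the number of these reserved for any one block is at most
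\[
2T_{j-1}/N+1\le B/200+1\le B/100.
\]
Throughout the cycle, $a_j/\eta_j$ therefore stays within $2.02\beta B/\eta_j<0.021$ of $a$. After the steering is complete, $y_{j-1}$ stays within $\beta+\beta B/100<0.001$ of $\tau'$.

At the $B$ free updates of block $j$, we thus have $|e_j|\le0.03$ in a down cycle and $|e_j|\ge0.37$ in an up cycle. By Lemma~\ref{lem:thr}, all of these actions are $0$ in a down cycle, and all are non-zero in an up cycle.

Let $\ell=\lceil3/(\beta B)\rceil\le301/\eta_j$. After any $\ell$ consecutive down cycles,
\begin{equation}\label{eq:cycles}
y_j\le(1-\beta)^{\ell B}+\beta\ell B/100\le\exp(-3)+0.031<0.1.
\end{equation}
After any $\ell$ consecutive up cycles, the same bound holds for $1-y_j$. Doing both takes at most $4\ell T_{j-1}\le T_j$ steps.
\end{IEEEproof}

To finish, run up cycles for block $p$ forever. By (\ref{eq:cycles}), eventually $y_p\ge0.9$ at the end of every cycle. Within a cycle, the reserved steps lower $y_p$ by at most $\beta B/100$. So $y_p\ge0.89$ from some time on, while $|a_p|\le0.0015$ by (\ref{eq:inv}).

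At any point of $C$, replacing $y_p$ by $|a_p|$ is feasible and lowers $F$ by $G_p(y_p-|a_p|)/4$. For all large $k$, the gap at both $\vv z_k$ and $\vv z_k^\diamond$ is therefore at least
\[
\frac{G_p}5=\frac{\beta P}{1000}=\frac M{8000}\min\{\Lambda^{-p}N\beta,\ \beta^{2^{1-p}}\}.
\]
This proves Theorem~\ref{th:discrete}. \hfill$\blacksquare$

\end{document}
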